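\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,mathrsfs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\epbe}{\varepsilon_{\mathsf{BE}}}
\newcommand{\Cvg}{\mathscr{C}_{\mathcal{D},\pi^\star}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\poly}{poly}

\title{Stationary Points Suffice for Offline Reinforcement Learning\\ under Low Inherent Bellman Error}
\author{Claude}
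\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Golowich and Moitra proved that offline reinforcement learning with linear features and inherent Bellman error $\epbe$ is possible in polynomial time under single-policy coverage, with suboptimality of order $\sqrt{\epbe}+1/\sqrt n$ from $n$ samples. We give a simpler proof. Their game between an actor and a critic is replaced by one smooth objective, every approximate stationary point of which defines a good policy. The argument needs no regret bound, barycentric spanner or convex programming solver. It also improves the dependence on the dimension and returns a single Markov policy.

We also shorten the proof of their matching lower bound: an average over four MDPs with four states shows that $\sqrt{\epbe}$ is unavoidable.
\end{abstract}

\section{Introduction}

In \emph{offline reinforcement learning (RL)}, a learner receives a fixed set of transitions from an unknown Markov decision process (MDP) and must choose a policy without further experiments. The data may say nothing about most states. The usual goal is therefore to match every policy that the data does describe, which is called a guarantee under \emph{single-policy coverage}. Such guarantees come from \emph{pessimism}: among the value estimates consistent with the data, the learner trusts a low one \cite{XCJ21,ZWB21}.

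\paragraph{Linear function approximation \& misspecification.}
Suppose that values are approximated by linear functions of $d$ known features. The \emph{inherent Bellman error} $\epbe$ measures how far the greedy backup of a linear function can be from linear \cite{MS08,ZLKB20}. Golowich and Moitra \cite{GM24} showed that small $\epbe$ is enough for efficient learning under single-policy coverage.

Their proof first extends approximate linearity to the backups of randomly perturbed greedy policies, using a barycentric spanner and a truncated Gaussian integral. It then analyzes a repeated game. An actor runs follow-the-perturbed-leader at every state, a critic answers by solving a convex program, and a sequence of auxiliary MDPs converts the actor's regret into a bound for a mixture of policies. We ask: \emph{can the same guarantee be read off from a single value function?}

\subsection{Main results}

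The answer is yes. Below, $H$ is the horizon, $B$ bounds the coefficients of bounded linear functions, and $\Cvg$ measures how well the dataset $\cD$ covers a policy $\pi^\star$ (see Section~\ref{sec:prelim}).

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]\label{thm:informal}
There is a polynomial-time algorithm whose output $\hat\pi$ satisfies, with probability $1-\delta$ and for all policies $\pi^\star$,
\[
V_1^{\pi^\star}(x_1)-V_1^{\hat\pi}(x_1)\le O\left(BH\sqrt{d\,\epbe}+BH\sqrt{\frac{d\log(n/\delta)}{n}}\right)\cdot(H+\Cvg).
\]
\end{theorem}

This implies the guarantee of the main theorem of Golowich and Moitra \cite[Theorem 4.1]{GM24}, under the same assumptions and with the same coverage parameter. Their bound has $d^{3/2}\log(1/\epbe)$ and $d$ in place of our two factors of $\sqrt d$. It also includes an additive optimization error and assumes $\epbe\le c_0(BH)^{-2}d^{-3}$. Our algorithm is different from theirs. Appendix~\ref{app:ac} shows that the same lemmas give the bound for their algorithm too, when it is run with our parameter values.

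We also reprove their lower bound \cite[Theorem 5.1]{GM24}.

\begin{theorem}[Informal version of Theorem~\ref{thm:lower}]
Already for $d=H=2$, every algorithm loses $\Omega(\sqrt{\epbe}+1/\sqrt n)$ on some instance against a policy with $\Cvg=O(1)$.
\end{theorem}

\paragraph{Relation to prior work.}
We keep two ideas of \cite{GM24}: perturb the greedy policy at scale $\sqrt{\epbe}$, and view its mean feature as the gradient of a smoothed maximum. The ellipsoidal form of pessimism comes from \cite{ZWB21}. What we add is the argument that stationarity suffices, together with a short proof of the structural fact behind it. Apart from textbook facts, the only result used without proof is the self-normalized concentration inequality of \cite{APS11}. Appendix~\ref{app:related} gives further credits.

\subsection{Overview of techniques}

\paragraph{Proof idea of the upper bound.}
Let $S^w$ be the greedy value of the weights $w$, smoothed by adding Gaussian noise to $w$. Let $\pi^w$ be the corresponding noisy greedy policy. Consider
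\[
L(w)=S^w_1(x_1)+(\text{a penalty on empirical Bellman residuals above the noise level}).
\]
This function is not convex. It becomes convex if $S$ is replaced by its tangent plane at $w$, and a stationary point $w$ minimizes that convex function. Replacing $S$ by its tangent plane also turns the Bellman optimality equation into the evaluation equation for $\pi^w$. The weights of $Q^{\pi^w}$ therefore pay no penalty in the convex problem, so $L(w)$ is at most about the true value of $\pi^w$. Thus $S^w$ is pessimistic and has small residuals, and a telescoping sum compares it with any $\pi^\star$.

For $Q^{\pi^w}$ to have weights, tangent planes must have nearly linear backups. They do, because a tangent plane of $S$ is a signed average of greedy values.

\paragraph{Proof idea of the lower bound.}
Let $\gamma=\sqrt{\epbe}$. At two equally likely states, the learner can earn $\gamma$ by making opposite bets on an unobserved sign. Tilting the two probabilities by order $\gamma$ cancels this profit exactly, yet changes greedy backups by only order $\gamma^2$.

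\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} describes the model. Section~\ref{sec:structure} treats tangent planes, Section~\ref{sec:alg} proves the upper bound, and Section~\ref{sec:lower} proves the lower bound.

\section{Preliminaries}\label{sec:prelim}

An MDP has countable state and action sets $\mathcal X$ and $\mathcal A$, an initial state $x_1$, and transition kernels $P_h$ and rewards $r_h(x,a)\in[-1,1]$ for $h\in[H]$. Write $P_hf(x,a)=\E_{x'\sim P_h(x,a)}f(x')$. A Markov policy $\pi$ has values
\[
Q_h^\pi=r_h+P_hV_{h+1}^\pi,\qquad V_h^\pi(x)=\E_{a\sim\pi_h(x)}Q_h^\pi(x,a),
\]
and $\E^\pi$ denotes expectation over its trajectory. All functions indexed by step $H+1$ are zero. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|u\|_\Lambda^2=u^\top\Lambda u$.

\subsection{Inherent Bellman error}

The learner knows features $\phi_h:\mathcal X\times\mathcal A\to\R^d$. Put
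\[
M_h(x;\theta)=\max_a\ip{\phi_h(x,a)}{\theta},\qquad \cB_h=\{\theta\in\R^d:\|\ip{\phi_h}{\theta}\|_\infty\le1\}.
\]
As in \cite{GM24}, an algorithm may draw Gaussian samples and find a maximizing action at a given state, and it knows the parameters $\epbe$ and $B$ below. Running time counts these operations and arithmetic.

\begin{assumption}[Low inherent Bellman error]\label{asm:ibe}
For all $h\in[H]$ and $\theta\in\cB_{h+1}$, some $\cT_h\theta\in\cB_h$ satisfies $\|r_h+P_hM_{h+1}(\cdot\,;\theta)-\ip{\phi_h}{\cT_h\theta}\|_\infty\le\epbe/2$.
\end{assumption}

\begin{assumption}[Boundedness]\label{asm:bdd}
For all $h\in[H]$, every feature $\phi_h(x,a)$ has norm at most $1$, and every $\theta\in\cB_h$ has norm at most $B$.
\end{assumption}

In particular, $\cB_h$ contains the unit ball and $B\ge1$.

\subsection{Perturbed linear policies}

Fix $\sigma>0$ and weights $w=(w_1,\dots,w_H)\in(\R^d)^H$. At step $h$ and state $x$, the \emph{perturbed linear policy} $\pi^w$ draws a fresh $z\sim\mathcal N(0,I_d)$ and plays an action $a_z$ maximizing $\ip{\phi_h(x,a)}{w_h+\sigma z}$. Define
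\[
S_h^w(x)=\E_z M_h(x;w_h+\sigma z),\qquad \psi_h^w(x)=\E_z\phi_h(x,a_z).
\]
The function $M_h(x;\cdot)$ is convex and $1$-Lipschitz, and almost everywhere its gradient is the maximizing feature. We may differentiate $S_h^w(x)$ through either the integrand or the Gaussian density, which gives
\begin{equation}\label{eq:grad}
\nabla_{w_h}S_h^w(x)=\psi_h^w(x)=\sigma^{-1}\E_z\big[z\,M_h(x;w_h+\sigma z)\big].
\end{equation}
Differentiating the density also shows that $\psi_h^w(x)$ has Jacobian $\sigma^{-1}\E_z[\phi_h(x,a_z)z^\top]$. Its norm is at most $1/\sigma$, since $\E|\ip zu|\le\|u\|$ for every $u$.

\subsection{The offline learning problem}

\begin{assumption}[Data]\label{asm:data}
The dataset is $\cD=\{(h^i,x^i,a^i,r^i,y^i)\}_{i=1}^n$, with $n\ge2$. Conditionally on the earlier tuples and on $(h^i,x^i,a^i)$, we have $r^i=r_{h^i}(x^i,a^i)$ and $y^i\sim P_{h^i}(x^i,a^i)$.
\end{assumption}

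The triples $(h^i,x^i,a^i)$ may thus be chosen adaptively. Let $\phi^i=\phi_{h^i}(x^i,a^i)$, $I_h=\{i:h^i=h\}$ and $\Sigma_h=\sum_{i\in I_h}\phi^i(\phi^i)^\top$. The \emph{coverage parameter} of a policy $\pi^\star$ is
\[
\Cvg=\sqrt n\sum_{h=1}^H\big\|\E^{\pi^\star}\phi_h(x_h,a_h)\big\|_{\Sigma_h^{-1}}.
\]
If $\Sigma_h$ is singular, the norm uses the pseudoinverse on the range of $\Sigma_h$ and is infinite elsewhere.

\section{Low inherent Bellman error: tangent planes}\label{sec:structure}

Throughout the upper bound we use the parameters
\[
\eps=\max\{\epbe,1/n\},\qquad \beta=2BH,\qquad \sigma=\beta\sqrt\eps,\qquad \zeta=4\sigma\sqrt d,
\]
and the set $\cW=\{w:\|w_h\|\le\beta\text{ for all }h\}$. The bound we prove will be trivial if $\zeta>1/2$, so all lemmas in this section and the next assume $\zeta\le1/2$. This gives
\begin{equation}\label{eq:sizes}
d\eps\le1,\qquad 64\beta^2d\le n,\qquad \beta/\sigma\le\sqrt n.
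\end{equation}
For $w,v\in\cW$, evaluate at $v$ the tangent plane of $S$ at $w$:
\[
f_h^{w,v}(x)=S_h^w(x)+\ip{\psi_h^w(x)}{v_h-w_h}.
\]

\begin{lemma}\label{lem:tangent}
For all $w,v\in\cW$, $h\in[H]$, and all $x,a$:
\begin{enumerate}
\item[(a)] $f_h^{w,w}(x)=S_h^w(x)\ge\ip{\phi_h(x,a)}{w_h}$.
\item[(b)] $|f_h^{w,v}(x)-\ip{\psi_h^w(x)}{v_h}|\le\zeta/4$.
\item[(c)] There is $u_h^{w,v}\in\R^d$, depending on $w,v$ only through $w_{h+1},v_{h+1}$, such that
\[
\|r_h+P_hf_{h+1}^{w,v}-\ip{\phi_h}{u_h^{w,v}}\|_\infty\le\zeta.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is Jensen's inequality. The difference in (b) equals $\sigma\E_z\ip{\phi_h(x,a_z)}{z}$, which has absolute value at most $\sigma\sqrt d$.

For (c), consider the seminorm $N(g)=\min_u\|g-\ip{\phi_h}{u}\|_\infty$. Assumption~\ref{asm:ibe} at $\theta=0$ gives $N(r_h)\le\eps/2$. Applying it to unit vectors, subtracting $r_h$ and rescaling gives $N(P_hM_{h+1}(\cdot\,;\theta))\le\eps\|\theta\|$ for every $\theta$. The first bound settles $h=H$. For $h<H$, \eqref{eq:grad} says that
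\begin{equation}\label{eq:signed}
f_{h+1}^{w,v}=\E_z\Big[\big(1+\sigma^{-1}\ip{z}{v_{h+1}-w_{h+1}}\big)\,M_{h+1}(\cdot\,;w_{h+1}+\sigma z)\Big].
\end{equation}
The integrand is continuous in $z$ and integrable in the supremum norm, so the triangle inequality for $N$ applies to this average. With Cauchy--Schwarz and \eqref{eq:sizes}, it yields
\[
N(r_h+P_hf_{h+1}^{w,v})\le\frac\eps2+\eps\sqrt{1+4\beta^2/\sigma^2}\,\sqrt{\beta^2+\sigma^2d}\le\frac\eps2+\sqrt{10}\,\sigma\le\zeta.\qedhere
\]
\end{proof}

\section{The offline descent algorithm}\label{sec:alg}

Let $\alpha=\zeta\sqrt n+C\beta\sqrt{d\log(n/\delta)}$, where $C$ is a large absolute constant.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{asm:ibe}--\ref{asm:data} hold, and let $\delta\in(0,1)$. Algorithm~\ref{alg:main} runs in time $\poly(d,H,n)\log(2/\delta)$. With probability at least $1-\delta$, its output $\hat\pi$ satisfies, for all policies $\pi^\star$,
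\begin{equation}\label{eq:main}
V_1^{\pi^\star}(x_1)-V_1^{\hat\pi}(x_1)\le4H\zeta+\frac{3\alpha}{\sqrt n}\,\Cvg.
\end{equation}
\end{theorem}

Substituting the values of $\zeta$ and $\alpha$ gives Theorem~\ref{thm:informal}.

\subsection{Algorithm description}

Let $\Lambda_h=B^{-2}I+\Sigma_h$. Define a ridge regression estimate of $u_h^{w,v}$ and a penalty function by
\[
\hat u_h^{w,v}=\Lambda_h^{-1}\sum_{i\in I_h}\phi^i\big(r^i+f_{h+1}^{w,v}(y^i)\big),\qquad p_h(u)=\big(\|u\|_{\Lambda_h}-\alpha\big)_+^2.
\]
The penalty is the squared distance from $\Lambda_h^{1/2}u$ to a ball. It is therefore convex, and its gradient is Lipschitz with constant $2\|\Lambda_h\|\le4n$. Our objective is
\[
L(w)=S_1^w(x_1)+\sum_{h=1}^Hp_h\big(w_h-\hat u_h^{w,w}\big).
\]
Call $w\in\cW$ \emph{stationary} if $\ip{\nabla L(w)}{v-w}\ge-\zeta$ for all $v\in\cW$. Algorithm~\ref{alg:main} finds such a point by the Frank--Wolfe method. It uses the diameter $D=2\beta\sqrt H$ of $\cW$ and a smoothness bound $K=\poly(n)$ from Section~\ref{sec:opt}.

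\begin{algorithm}[ht]
\caption{Descent on the pessimistic objective}\label{alg:main}
\begin{algorithmic}[1]
\State Set $w=0$. If $\zeta>1/2$, return $\pi^w$.
\For{at most $T=\lfloor16K^2D^2/\zeta^2\rfloor+1$ rounds}
\State Compute by sampling an estimate $g$ of $\nabla L(w)$, to accuracy $\zeta/(4D)$.
\State Minimize $\ip gv$ over $v\in\cW$: set $v_h=-\beta g_h/\|g_h\|$, or $v_h=0$ if $g_h=0$.
\State If $\ip g{v-w}\ge-3\zeta/4$, leave the loop. Otherwise set $w\gets w+\frac{\zeta}{2KD^2}(v-w)$.
\EndFor
\State \Return $\hat\pi=\pi^w$.
\end{algorithmic}
\end{algorithm}

\subsection{Stationary point analysis}

Let $\cE$ be the event that $\|\hat u_h^{w,v}-u_h^{w,v}\|_{\Lambda_h}\le\alpha$ for all $h\in[H]$ and $w,v\in\cW$.

\begin{lemma}\label{lem:stationary}
On $\cE$, the policy $\hat\pi=\pi^w$ satisfies \eqref{eq:main} for every stationary $w$ and every $\pi^\star$.
\end{lemma}

\begin{proof}
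\emph{Step 1: evaluate $\pi^w$.} Define $v_h=u_h^{w,v}$ for $h=H,\dots,1$, in that order. We show by induction that
\begin{equation}\label{eq:eval}
\|v_h\|\le\beta,\qquad \|f_h^{w,v}-V_h^{\pi^w}\|_\infty\le2(H+1-h)\zeta.
\end{equation}
Both functions vanish at step $H+1$. Given the claim at step $h+1$, Lemma~\ref{lem:tangent}(c) yields
\[
\|\ip{\phi_h}{v_h}-Q_h^{\pi^w}\|_\infty\le(2(H-h)+1)\zeta\le H.
\]
Hence $v_h\in2H\cB_h$, and so $\|v_h\|\le\beta$. Averaging over $a\sim\pi_h^w(x)$ and applying Lemma~\ref{lem:tangent}(b) completes the induction.

\emph{Step 2: test stationarity against $v$.} Replace each $S$ in the objective by its tangent plane at $w$:
\[
L_w(v')=f_1^{w,v'}(x_1)+\sum_{h=1}^Hp_h\big(v'_h-\hat u_h^{w,v'}\big).
\]
This function is convex, because $f^{w,v'}$ and $\hat u^{w,v'}$ are affine in $v'$. By the chain rule, it has the same value and gradient as $L$ at $v'=w$. On $\cE$, all its penalties vanish at $v'=v$, because $v_h=u_h^{w,v}$. Convexity, stationarity and \eqref{eq:eval} now give
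\begin{equation}\label{eq:key}
S_1^w(x_1)\le L(w)\le L_w(v)-\ip{\nabla L(w)}{v-w}\le V_1^{\pi^w}(x_1)+3H\zeta.
\end{equation}
Since $S_1^w(x_1)\ge-\beta$, the penalties in $L(w)$ sum to at most $\beta+H+3H\zeta\le3\beta\le\alpha^2$. Thus $\|w_h-\hat u_h^{w,w}\|_{\Lambda_h}\le2\alpha$, and on $\cE$,
\begin{equation}\label{eq:residual}
\|w_h-u_h^{w,w}\|_{\Lambda_h}\le3\alpha.
\end{equation}

\emph{Step 3: telescope along $\pi^\star$.} By Lemma~\ref{lem:tangent}(a) and (c),
\begin{align*}
V_1^{\pi^\star}(x_1)-S_1^w(x_1)
&=\sum_{h=1}^H\E^{\pi^\star}\big[(r_h+P_hS_{h+1}^w)(x_h,a_h)-S_h^w(x_h)\big]\\
&\le H\zeta+\sum_{h=1}^H\ip{\E^{\pi^\star}\phi_h(x_h,a_h)}{u_h^{w,w}-w_h}
\le H\zeta+\frac{3\alpha}{\sqrt n}\,\Cvg.
\end{align*}
The last step uses Cauchy--Schwarz, \eqref{eq:residual} and $\Lambda_h\succeq\Sigma_h$. Combining this with \eqref{eq:key} proves \eqref{eq:main}.
\end{proof}

\subsection{Regression analysis}

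\begin{lemma}\label{lem:regression}
The event $\cE$ holds with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Write $f=f_{h+1}^{w,v}$ and $u=u_h^{w,v}$. For $i\in I_h$ we have $r^i+f(y^i)=\ip{\phi^i}{u}+b^i+\eta^i$, where $\eta^i=f(y^i)-P_hf(x^i,a^i)$, and $|b^i|\le\zeta$ by Lemma~\ref{lem:tangent}(c). Therefore
\[
\|\hat u_h^{w,v}-u\|_{\Lambda_h}\le\|B^{-2}u\|_{\Lambda_h^{-1}}+\Big\|\sum_{i\in I_h}b^i\phi^i\Big\|_{\Lambda_h^{-1}}+\Big\|\sum_{i\in I_h}\eta^i\phi^i\Big\|_{\Lambda_h^{-1}}.
\]
Lemma~\ref{lem:tangent} gives $\|f\|_\infty\le\beta+1/8$ and then $u\in2\beta\cB_h$. So the first term is at most $\|u\|/B\le2\beta$. The second is at most $\zeta\sqrt n$ by Lemma~\ref{lem:projection}.

For the third term, first take $w_{h+1}$ and $v_{h+1}$ from a fixed $1/n$-net of the ball of radius $\beta$. There are at most $(3\beta n)^{2d}\le n^{4d}$ such pairs. For each pair, the $\eta^i$ are martingale differences bounded by $3\beta$. Apply Lemma~\ref{lem:selfnorm}, with the terms $i\notin I_h$ set to zero, and take a union bound over pairs and steps. By \eqref{eq:sizes}, with probability $1-\delta/2$ the third term is $O(\beta\sqrt{d\log(n/\delta)})$ throughout the net.

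Finally, $f(x)$ is $1$-Lipschitz in $v_{h+1}$. Its gradient in $w_{h+1}$ is $J^\top(v_{h+1}-w_{h+1})$, where $J$ is the Jacobian of $\psi_{h+1}^w(x)$. This gradient has norm at most $2\beta/\sigma\le2\sqrt n$. Rounding to the net thus changes each $\eta^i$ by at most $6/\sqrt n$, and by Lemma~\ref{lem:projection} it changes the third term by at most $6$.
\end{proof}

\subsection{Optimization analysis}\label{sec:opt}

\begin{lemma}\label{lem:opt}
For every dataset, Algorithm~\ref{alg:main} takes time $\poly(n)\log(2/\delta)$ and ends at a stationary point with probability at least $1-\delta/2$.
\end{lemma}

\begin{proof}
Let $R_h(w)=w_h-\hat u_h^{w,w}$, with Jacobian $R_h'(w)$. Then
\[
\nabla L(w)=\nabla S_1^w(x_1)+\sum_{h=1}^HR_h'(w)^\top\nabla p_h(R_h(w)).
\]
The inputs to this formula are $w$ and the values of $S^w$ and $\psi^w$ at the states $x_1,y^1,\dots,y^n$. Each input has norm at most $n$. Both $R_h$ and $R_h'$ are affine in the inputs, with coefficients of size $\poly(n)$ because $\|\Lambda_h^{-1}\|\le B^2\le n$. Since $\nabla p_h$ is $4n$-Lipschitz and vanishes at $0$, the formula is $\poly(n)$-Lipschitz on inputs of norm $O(n)$. This has two consequences.

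First, $S^w$ and $\psi^w$ are $\sqrt n$-Lipschitz in $w$. So there is a bound $K=\poly(n)\ge1$, independent of the data, such that on $\cW$ we have $|L|\le K$ and $\nabla L$ is $K$-Lipschitz.

Second, as $\zeta\ge1/\sqrt n$, line 3 only needs the inputs to accuracy $1/\poly(n)$. These are means of $M_h(x;w_h+\sigma z)$, a $\sigma$-Lipschitz function of a Gaussian, and of the bounded vector $\phi_h(x,a_z)$. By Gaussian concentration and Hoeffding's inequality, $\poly(n)\log(2/\delta)$ fresh samples per round make all $T=\poly(n)$ estimates accurate with probability $1-\delta/2$.

Suppose they are accurate. Then $\ip g{v'-w}$ is within $\zeta/4$ of $\ip{\nabla L(w)}{v'-w}$ for all $v'\in\cW$. If the test in line 5 succeeds, $w$ is stationary. Otherwise $\ip{\nabla L(w)}{v-w}\le-\zeta/2$, and the step of size $\kappa=\zeta/(2KD^2)$ lowers $L$ by at least
\[
\frac{\kappa\zeta}{2}-\frac{K\kappa^2D^2}{2}=\frac{\zeta^2}{8KD^2}.
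\]
The iterates stay in $\cW$, where $|L|\le K$, so this cannot happen $T$ times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $\zeta>1/2$, the right side of \eqref{eq:main} exceeds $2H$ and any policy satisfies it. Otherwise, by Lemmas~\ref{lem:regression} and~\ref{lem:opt}, with probability $1-\delta$ the event $\cE$ holds and the final $w$ is stationary. Now apply Lemma~\ref{lem:stationary}.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\begin{theorem}\label{thm:lower}
Let $\epbe\in(0,1)$ and $n\ge4$. There are features with $d=H=2$ and $|\mathcal A|=4$ for which the following holds. For every randomized algorithm, there are an MDP and a data distribution satisfying Assumptions~\ref{asm:ibe}--\ref{asm:data} with $B=\sqrt2$, and a greedy linear policy $\pi^\star$ with $\Cvg\le6$ almost surely, such that
\[
\E\big[V_1^{\pi^\star}(x_1)-V_1^{\hat\pi}(x_1)\big]\ge\tfrac1{20}\max\{\sqrt{\epbe},\,1/\sqrt n\}.
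\]
The rewards are exactly linear, with coefficient vectors of norm at most $1$.
\end{theorem}

Throughout this section, unlisted actions copy action $1$. At step $1$, rewards are zero and actions $1,2$ have features $e_1,e_2$ at every state. All transitions at step $2$ lead to $x_1$.

\subsection{Construction of the four MDPs}

Let $\gamma=\sqrt{\epbe}$. The states, and the features of their actions at step $2$, are
\[
x_1:\ e_1,\,e_2;\qquad s:\ \pm\tfrac12(1,0),\ \pm\tfrac12(0,\gamma);\qquad t_+:\ \pm\tfrac12(1,\gamma);\qquad t_-:\ \pm\tfrac12(1,-\gamma).
\]
Thus $\cB_1=\cB_2=[-1,1]^2$. An MDP is specified by a sign $b\in\{\pm1\}$ and an action $c\in\{1,2\}$. Its reward at step $2$ is $\ip{\phi_2}{\frac12(b,1)}$. At step $1$, action $c$ leads from $x_1$ to $s$, and the other action leads from $x_1$ to $t_\pm$ with probability $(1\mp b\gamma)/2$. Every other state leads to $s$.

For $\theta\in\cB_2$, the identity $|p+q|+|p-q|=2\max\{|p|,|q|\}$ gives
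\[
\tfrac12M_2(t_+;\theta)+\tfrac12M_2(t_-;\theta)=M_2(s;\theta).
\]
Also $|M_2(t_+;\theta)-M_2(t_-;\theta)|\le\gamma$, so tilting the probabilities changes this average by at most $\gamma^2/2$. Hence Assumption~\ref{asm:ibe} holds with $\cT_1\theta=M_2(s;\theta)\cdot(1,1)$ and $\cT_2\theta=\frac12(b,1)$.

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose first that $\epbe\ge1/n$, and use the MDPs above. Take all samples at $s$. Divide them as evenly as possible among the features $e_1,e_2$ at step $1$ and $\frac12(0,\gamma)$ at step $2$. This dataset does not depend on $(b,c)$. Let $\pi^\star$ be greedy for $e_c$ at step $1$ and for $e_2$ at step $2$. It has value $\gamma/4$, and $\Cvg\le2\sqrt{n/\lfloor n/3\rfloor}\le6$.

Fix any policy, and draw $(b,c)$ uniformly. With probability $1/2$ the policy reaches $s$, where its reward averaged over $b$ is at most $\gamma/4$. For the other branch, write its mean feature at $t_\pm$ as $\frac12m_\pm(1,\pm\gamma)$. Its expected reward on that branch is
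\[
\frac{(1-b\gamma)(b+\gamma)m_++(1+b\gamma)(b-\gamma)m_-}{8}=\frac{b(1-\gamma^2)(m_++m_-)}{8},
\]
which averages to zero over $b$. So the policy has average value at most $\gamma/8$. The algorithm's output is independent of $(b,c)$, and hence its expected loss is at least $\gamma/8$ for some $(b,c)$.

If $\epbe<1/n$, use the standard two-armed bandit instance with $\Delta=1/(10\sqrt n)$. There are two states $s$ and $x_1$, with features $e_1$ and $e_2$ at step $2$, and $r_2=\ip{\phi_2}{e_1}$. From either state, action $c$ reaches $s$ with probability $\frac12+\Delta$, and the other action reaches $s$ with probability $\frac12-\Delta$. The inherent Bellman error is zero. Sample each feature at each step at least $\lfloor n/4\rfloor$ times, so that every policy has coverage at most $2\sqrt7<6$.

The data distributions for $c=1,2$ have KL divergence at most $17n\Delta^2$. By Pinsker's inequality their total variation distance is below $1/2$. For some $c$, the learner therefore plays the wrong action with probability at least $1/4$. It then loses at least $\Delta/2$ in expectation to the policy that is greedy for $e_c$.
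\end{proof}

\appendix

\section{Detailed comparison to related work}\label{app:related}

\paragraph{The proof of Golowich and Moitra.}
We know of no earlier proof of the upper bound other than that of \cite{GM24}. As they explain, inserting their structural result into other frameworks loses either efficiency or the $n^{-1/2}$ rate. Sections 3 and 4 of their paper use twelve supporting statements, where ours use four.

The signed average \eqref{eq:signed} replaces their spanner construction and truncation estimate (their Lemmas 3.1 and 3.4). Step 2 of Lemma~\ref{lem:stationary} replaces the induced MDPs and the whole analysis of the actor. Sampling error enters only through the gradient, so it no longer appears in the statistical argument.

Step 1 follows their Corollary 3.3. Lemma~\ref{lem:regression} is the usual argument of \cite{JYWJ20,ZWB21,GM24}. In the lower bound, the shapes of $s,t_\pm$ and the identity relating them come from \cite{GM24}. Tilting the probabilities replaces their ladder of $\Theta(1/\sqrt{\epbe})$ states and its case analysis.

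\paragraph{Value-based pessimism.}
Chen and Jiang \cite{CJ22} minimize the initial greedy value over a confidence set, assuming a gap between actions. Liu, Snyder and Wei \cite{LSW26} show that this rule can choose badly, and that Bellman completeness with partial coverage is insufficient for general function classes. They also obtain positive results for regularized MDPs. Our argument uses the extra fact that tangent planes, too, have nearly linear backups.

\paragraph{Linearization and stationarity.}
That policy evaluation linearizes the Bellman equation is the classical view of policy iteration as Newton's method \cite{PB79}; see \cite{Li23} for a smoothed version. Linearizing inside a convex outer function is standard in composite optimization \cite{Bur85}. Lee and Yang \cite{LY26} study stationary points of hard and soft Bellman residuals, and show that in the tabular case they solve the Bellman equation. Bhandari and Russo \cite{BR24} use a closure condition to exclude bad stationary points in policy space. Lemma~\ref{lem:opt} is the nonconvex Frank--Wolfe analysis of \cite{LJ16} with inexact gradients. Formula \eqref{eq:grad} is standard in Gaussian smoothing \cite{ALST14,NS17}.

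\paragraph{Online RL.}
For $\epbe=0$, linearity of backups under greedy linear policies was proved in \cite{GM24b}. Fan \cite[Lemma 2.2]{Fan26} gives a short proof by difference quotients, as part of an efficient online algorithm. That argument takes a limit and needs exact completeness, whereas \eqref{eq:signed} tolerates $\epbe>0$.

\section{Useful lemmas}

Let $\phi^1,\dots,\phi^n\in\R^d$ have norm at most $1$, and let $\Lambda=\lambda I+\sum_i\phi^i(\phi^i)^\top$ for a fixed $\lambda>0$.

\begin{lemma}[{Self-normalized concentration; \cite[Theorem 1]{APS11}}]\label{lem:selfnorm}
Let $(\mathcal F_i)$ be a filtration. Suppose that $\phi^i$ is $\mathcal F_{i-1}$-measurable, and that $\eta^i$ is $\mathcal F_i$-measurable with $|\eta^i|\le R$ and $\E[\eta^i\mid\mathcal F_{i-1}]=0$. Then with probability at least $1-\delta$,
\[
\Big\|\sum_i\eta^i\phi^i\Big\|_{\Lambda^{-1}}^2\le R^2\log\frac{\det(\Lambda/\lambda)}{\delta^2}\le R^2\big(d\log(1+n/\lambda)+2\log(1/\delta)\big).
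\]
\end{lemma}

\begin{lemma}[Projection bound]\label{lem:projection}
For real $b^1,\dots,b^n$, we have $\|\sum_ib^i\phi^i\|_{\Lambda^{-1}}\le\sqrt n\max_i|b^i|$.
\end{lemma}

\begin{proof}
By Cauchy--Schwarz, $\sum_ib^i\ip{\phi^i}{\theta}\le\|b\|\,\|\theta\|_\Lambda$. Take the supremum over $\|\theta\|_\Lambda\le1$.
\end{proof}

\section{The actor-critic algorithm}\label{app:ac}

This appendix is not needed for Theorem~\ref{thm:main}. It analyzes the algorithm of \cite{GM24} with our choices of ridge parameter, radius, noise level and number of rounds, again assuming $\zeta\le1/2$.

Let $m=\lceil1/\eps\rceil$ be the number of rounds. After dividing its weights by $m$, the actor sets $w^{(1)}=0$ and $w^{(t+1)}=w^{(t)}+v^{(t)}/m$, and plays $\pi^{(t)}=\pi^{w^{(t)}}$. Given $w=w^{(t)}$, the critic samples estimates $\hat\psi^i$ of $\psi_{h^i+1}^w(y^i)$. It returns a minimizer $v^{(t)}$ of $\ip{\psi_1^w(x_1)}{v_1}$ over those $v\in\cW$ with
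\[
\Big\|v_h-\Lambda_h^{-1}\sum_{i\in I_h}\phi^i\big(r^i+\ip{\hat\psi^i}{v_{h+1}}\big)\Big\|_{\Lambda_h}\le2\alpha\qquad\text{for all }h,
\]
where $v_{H+1}=0$. The output is the uniform mixture of the policies $\pi^{(t)}$.

\begin{proposition}
If $\cE$ holds and every $\hat\psi^i$ has error at most $1/\sqrt n$, then for all $\pi^\star$,
\[
V_1^{\pi^\star}(x_1)-\frac1m\sum_{t=1}^mV_1^{\pi^{(t)}}(x_1)\le5H\zeta+\frac{4\alpha}{\sqrt n}\,\Cvg.
\]
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:tangent}(b), $|\ip{\hat\psi^i}{v_{h+1}}-f_{h+1}^{w,v}(y^i)|\le\zeta$ for $i\in I_h$. By Lemma~\ref{lem:projection} and $\cE$, the critic's regression vector is therefore within $2\alpha$ of $u_h^{w,v}$ in the $\Lambda_h$-norm. So the vector built in Step 1 of Lemma~\ref{lem:stationary}, which did not use stationarity, is feasible.

Let $\bar f,\bar u,\bar v$ be the averages of $f^{w,v},u^{w,v},v$ over the pairs $(w^{(t)},v^{(t)})$. Optimality of $v^{(t)}$, together with \eqref{eq:eval} and Lemma~\ref{lem:tangent}(b), gives the first bound below, and its feasibility gives the second:
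\[
\bar f_1(x_1)\le\frac1m\sum_tV_1^{\pi^{(t)}}(x_1)+3H\zeta,\qquad\|\bar v_h-\bar u_h\|_{\Lambda_h}\le4\alpha.
\]
Now $\bar v=w^{(m+1)}$, and the gradient of $S$ is $1/\sigma$-Lipschitz. Summing the increments of $S$ as in \cite{ALST14}, and using Lemma~\ref{lem:tangent}(a) and (b), we get
\[
\ip{\phi_h(x,a)}{\bar v_h}\le S_h^{\bar v}(x)\le S_h^0(x)+\frac1m\sum_t\ip{\psi_h^{w^{(t)}}(x)}{v_h^{(t)}}+\frac{\beta^2}{2\sigma m}\le\bar f_h(x)+\zeta.
\]
Step 3, with $(\bar f,\bar u,\bar v)$ in place of $(S^w,u^{w,w},w)$, then gives $V_1^{\pi^\star}(x_1)-\bar f_1(x_1)\le2H\zeta+4\alpha\Cvg/\sqrt n$. Add the bound on $\bar f_1(x_1)$.
\end{proof}

\end{document}
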